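# Limits to the Agreement between Conditional Mean and Maximum Likelihood Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract:** The conditional mean of a parameter given a summary statistic usually differs from the maximum likelihood estimator by order $n^{-1}$. This paper asks how much smaller the difference can be. The setting is a smooth regular model for independent and identically distributed data with a fixed smooth prior, and the rate must hold at every parameter value. For a scalar parameter and the full sample, the only possible rates are $n^{-1}$, $n^{-3/2}$, $n^{-2}$ and $n^{-3}$, apart from two explicit classes in which the difference is smaller than every power of $n$. All four rates occur. On a bounded parameter interval, under uniform moment conditions, the same holds for every summary that contains the maximum likelihood estimator and the second and third derivatives of the log-likelihood at that point. If the third derivative is dropped, arbitrarily fast exact polynomial rates occur. For a $d$-dimensional parameter and the full sample, there is again a fastest exact polynomial rate $n^{-\rho(d)}$, and $\rho(d)\ge 2d$ for $d\ge3$.

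**Keywords:** conditional mean estimation, Laplace expansion, lower bound, moment matching prior, summary statistic

**JEL Classification:** C11, C13, C15

## 1 Introduction

Let $X_n=(x_1,\dots,x_n)$ be a sample from a model with a $d$-dimensional parameter $\theta$, and let $T_n$ be a statistic computed from it. Once a prior is chosen, $\theta$ can be estimated by $\mathbb E[\theta|T_n]$, which is the posterior mean when $T_n=X_n$. Cheng, Gao and Phillips (2016) study this estimator, and its Monte Carlo version $\hat\theta_{mn}$ based on $m$ draws, by comparing it with the maximum likelihood estimator (MLE) $\hat\theta_n$. Their equation (3.5) gives $n^{-1}$ as the rate at which the two can approach each other. We ask how far this rate can be improved, that is, how small

$$D_n=\mathbb E[\theta|T_n]-\hat\theta_n \tag{1.1}$$

can be.

Some improvement is possible. For Poisson counts with mean $\theta$ and prior $1/\theta$, the two estimators coincide. For the logarithm of the mean under the Jeffreys prior, $D_n$ has order $n^{-2}$. Since the model, the parametrisation and the prior can all be varied, one might expect to be able to cancel any number of terms in the expansion of $D_n$ and leave the next. Can $D_n$ have exact order $n^{-4}$, or $n^{-10}$? Does the answer depend on what $T_n$ contains?

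Earlier work has mainly given conditions for particular orders of agreement. Johnson (1970) and Kass, Tierney and Kadane (1990) justified the underlying expansions. Hartigan (1998) found priors that align Bayes and maximum likelihood estimates under Kullback–Leibler loss. Ghosh and Liu (2011) introduced moment matching priors, for which $D_n=O_P(n^{-3/2})$. Yanagimoto and Ohnishi (2020) obtained $O_P(n^{-2})$ for the canonical parameter of an exponential family, and Yanagimoto and Miyata (2024) and Miyata and Yanagimoto (2024) developed related equivalences up to that order. Okudo and Yano (2023) and Yano (2026) extended the removal of the $n^{-1}$ term to other pairs of estimators. Exact agreement is known for linear posterior means (Diaconis and Ylvisaker 1979) and symmetric posteriors (Rukhin 1978). Li and Fearnhead (2018) gave first-order theory for insufficient summaries. We know of no result that bounds the attainable order.

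The paper has three main results. Each concerns smooth regular models for independent and identically distributed data, a fixed prior, and rates that hold at every parameter value.

(i) For a scalar parameter and the full sample, $D_n$ has order $n^{-1}$, $n^{-3/2}$, $n^{-2}$ or $n^{-3}$, or is smaller than every power of $n$. We give the leading term in each of the four cases and a Poisson example that attains $n^{-3}$. On a bounded interval with uniform moment bounds, the result extends to any summary that determines the MLE and the second and third derivatives of the log-likelihood there.

(ii) The third derivative cannot be omitted. Given only the MLE, or the MLE and the observed information, $D_n$ can have arbitrarily high finite order.

(iii) For the full sample, every dimension has a largest finite order, and this order grows at least linearly with the dimension.

Section 2 defines the order of agreement, and Section 3 states the theorems. Section 4 gives the examples that attain the rates. Section 5 applies the results to the number of Monte Carlo draws, and Section 6 concludes. Proofs are in the Appendix.

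## 2 Conditional mean estimation

The observations are independent with density $f(x;\theta)$, where $\theta$ ranges over an open set $\Theta\subset\mathbb R^d$. The true value is $\theta_0$. Write $\ell(x,\theta)=\log f(x;\theta)$ and $l_n(\theta)=\sum_{i=1}^n\ell(x_i,\theta)$. Let $\pi$ be the prior density and put $p=\log\pi$. For the full sample,

$$\mathbb E[\theta|X_n]=\frac{\int\theta\, e^{l_n(\theta)}\pi(\theta)\,d\theta}{\int e^{l_n(\theta)}\pi(\theta)\,d\theta}. \tag{2.1}$$

For any other summary we take the prior to be proper, and $\mathbb E[\theta|T_n]$ is the conditional expectation under the joint law of $(\theta,X_n)$. It agrees with (2.1) when $T_n$ is sufficient. Cheng, Gao and Phillips (2016) use both sufficient summaries and, in their Example 5, the summary $T_n=\hat\theta_n$.

Define the *matching order* by

$$r=\sup\{a:\ D_n=O_P(n^{-a})\text{ under every }\theta_0\in\Theta\}. \tag{2.2}$$

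The set $\Theta$ may be arbitrarily small, but the rate must hold throughout it. At a single point, fast rates can be arranged trivially: the $N(\theta,1)$ model with prior proportional to $\exp(-\theta^{2j})$ gives the rate $n^{-j-1/2}$ at $\theta_0=0$.

## 3 Asymptotic properties

When $d=1$, the set $\Theta$ is an interval, primes denote derivatives in $\theta$, and $\Delta_n=-l_n''(\hat\theta_n)$.

**Assumption 1.** The density is positive, and $\ell(x,\cdot)$ is infinitely differentiable. For every $\theta_0$, each derivative of $\ell$ of positive order is dominated, on some neighbourhood of $\theta_0$, by a function of $x$ that is square integrable under $P_{\theta_0}$. The score has mean zero, and its covariance $I(\theta_0)=-\mathbb E_{\theta_0}\nabla^2\ell(x,\theta_0)$ is positive definite.

**Assumption 2.** The prior density is positive, infinitely differentiable and free of $n$. It may be improper.

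**Assumption 3.** Under every $\theta_0$, the MLE exists with probability tending to one and is consistent. For all $\delta>0$ and all $k$,

$$\int_{\|\theta-\theta_0\|>\delta}(1+\|\theta\|^3)\,e^{l_n(\theta)-l_n(\hat\theta_n)}\pi(\theta)\,d\theta=O_P(n^{-k}).$$

**Assumption 4.** The set $\Theta$ is a bounded interval, $\int_\Theta\pi=1$, and the MLE is taken over the closure $\bar\Theta$. Assumptions 1 and 2 hold on an open interval containing $\bar\Theta$. Distinct points of $\bar\Theta$ give distinct distributions. For all $j,k\ge1$,

$$\sup_{\vartheta\in\bar\Theta}\mathbb E_\vartheta\sup_{\theta\in\bar\Theta}|\ell^{(j)}(x,\theta)|^k<\infty .$$

Assumptions 1–3 are standard conditions for a Laplace expansion to all orders. Suppose that $\ell(x,\cdot)$ is concave in some smooth parametrisation with a convex domain. Then, with probability tending to one, $\{l_n(\theta)-l_n(\theta_0)\}/n$ is below a negative constant outside any given neighbourhood of $\theta_0$. Assumption 3 follows if, for one fixed $n_0$, the integral of $(1+\|\theta\|^3)\pi(\theta)\exp[n_0\{l_n(\theta)-l_n(\theta_0)\}/n]$ is $O_P(1)$. This covers every example in Section 4. Assumption 4 is needed only for summaries other than the full sample.

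In the first theorem, $h=\ell'''-2p'\ell''$, and all functions and moments in the limits are evaluated at $\theta_0$.

**Theorem 1.** *Let $d=1$. Suppose either that $T_n=X_n$ and Assumptions 1–3 hold, or that $T_n$ determines $(\hat\theta_n,\Delta_n,l_n'''(\hat\theta_n))$ and Assumptions 1–4 hold.*

*(i) We have*

$$nD_n\to_P\frac{\mathbb Eh}{2I^2}. \tag{3.1}$$

*(ii) If this limit is zero for every $\theta_0$, then*

$$n^{3/2}D_n\to_D N\Big(0,\frac{\sigma^2}{4I^4}\Big),\qquad \sigma^2=\operatorname{Var}\Big(h+\frac{\mathbb Eh'}{I}\,\ell'\Big). \tag{3.2}$$

*(iii) If also $\sigma^2=0$ for every $\theta_0$, there is a smooth function $q$ such that $v=\ell'(x,\cdot)/\pi$ solves $v''=qv$ for almost every $x$, and*

$$n^2D_n\to_P\frac{4p'q-3q'}{12I^2}. \tag{3.3}$$

*(iv) If this limit is also zero for every $\theta_0$, then $q=C\pi^{4/3}$ for a constant $C$, and*

$$n^3D_n\to_P-\frac{C\pi^2\,(\pi^{-2/3})'''}{12I^3}. \tag{3.4}$$

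*(v) The last limit is zero for every $\theta_0$ exactly when $C=0$ or $\pi^{-2/3}$ is a polynomial of degree at most two. In both cases $D_n=O_P(n^{-k})$ for every $k$.*

*Consequently $r\in\{1,3/2,2,3,\infty\}$. Each of these values occurs.*

Thus agreement to $o_P(n^{-3})$ throughout $\Theta$ forces agreement to all orders. The order $5/2$ is also impossible.

The two classes in (v) have simple descriptions. If $C=0$, the score has the form $\pi(\theta)\{\alpha(x)-\gamma(x)\theta\}$. This includes the mean of an exponential family under the limiting conjugate prior of Diaconis and Ylvisaker (1979). In the second class, the likelihood is symmetric about the MLE in the coordinate $s=\int\pi^{2/3}d\theta$, as in the families of Rukhin (1978).

The constant in (3.1) is classical. It contains the third derivative of the log-likelihood, which does not appear in the limit displayed by Cheng, Gao and Phillips (2016). We use only the order of their statement as a benchmark, and no proof below relies on it.

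The next theorem shows that the condition on $T_n$ cannot be relaxed by dropping the third derivative.

**Theorem 2.** *For every integer $N\ge2$, there is a scalar model with a uniform prior, satisfying Assumptions 1–4, in which*

$$r=\tfrac32\ \text{ for }T_n=X_n,\qquad r=1+\tfrac N2\ \text{ for }T_n=(\hat\theta_n,\Delta_n),\qquad r=1+N\ \text{ for }T_n=\hat\theta_n .$$

*In each case and under every $\theta_0$, $n^rD_n$ converges in distribution to a limit that is almost surely nonzero.*

Finally, let $\rho(d)$ be the supremum of the finite matching orders for $T_n=X_n$, taken over all $d$-parameter models and priors satisfying Assumptions 1–3.

**Theorem 3.** *For every $d$, we have $\rho(d)<\infty$. Moreover, $\rho(1)=3$, and $\rho(d)\ge2d$ for $d\ge3$.*

Finiteness is derived from the Ritt–Raudenbush basis theorem, and the proof gives no explicit bound. The idea of using a basis theorem to make finitely many vanishing coefficients control all the others is borrowed from work on the centre problem that goes back to Bautin (1952).

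## 4 Examples

Examples 1–5 use the full sample. When restricted to a bounded interval whose closure lies in $\Theta$, Examples 1–4 also satisfy Assumption 4 and have the same limits. The digamma function is denoted by $\psi$.

**Example 1 (order 1).** For the $N(\theta,1)$ model with a $N(\mu_0,1)$ prior, $D_n=(\mu_0-\bar x)/(n+1)$. With a flat prior instead, $D_n=0$ and $r=\infty$.

**Example 2 (order 3/2).** For the logistic location model with a flat prior, $\ell'=\tanh\{(x-\theta)/2\}$ and $h=-\ell'(1-\ell'^2)/2$. This has mean zero and is not proportional to $\ell'$. Hence $\sigma^2>0$ in (3.2).

**Example 3 (order 2).** For exponential observations with rate $e^\theta$ and prior $e^{\theta/2}$,

$$D_n=\psi(n+\tfrac12)-\log n\sim\frac1{24n^2}.$$

Here $q=1/4$ and $I=1$, in agreement with (3.3).

**Example 4 (order 3).** Let the observations be Poisson with mean $s^3$, where $s>0$. Take the prior measure $w(s)\,ds$ and the parameter $\theta$ given by

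$$w(s)=e^{-s}\Big(1+\frac1s\Big),\qquad \theta=\frac{e^{2s}}2\cdot\frac{s-1}{s+1}. \tag{4.1}$$

Then $d\theta/ds=w^{-2}$, so $\pi=w^3$. With dots denoting derivatives in $s$, the score $U=3x/s-3s^2$ satisfies $\ddot U=2s^{-2}U$, while $\ddot w/w=1+2s^{-2}$. By (A.6) in the Appendix, we are in case (iv) with $C=-1$ and $\kappa=2s^{-2}$. The information for $s$ is $9s$, so (A.8) gives

$$n^3D_n\to_P\frac{2e^{2s_0}}{2187\,s_0^4(1+s_0)^2}>0. \tag{4.2}$$

**Example 5 (order $2d$).** Let $d\ge3$. For small $\epsilon>0$, the equation

$$\prod_{i=-(d-2)}^{d-2}(y-i)=\epsilon \tag{4.3}$$

has $2d-3\ge d$ distinct real roots. Choose $d$ of them, $y_1,\dots,y_d$. The left side is odd in $y$, so the $y_j^2$ are distinct and nonzero. Put $c_j=\{y_j^2\prod_{k\ne j}(y_j^2-y_k^2)\}^{-1}$. The formula for divided differences gives

$$\sum_jc_jy_j^{2i}=0\quad(1\le i<d),\qquad \sum_jc_jy_j^{2d}=1. \tag{4.4}$$

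Multiplying (4.3) by $y$ expresses $\epsilon y_j$ as a fixed combination of $y_j^2,\dots,y_j^{2d-2}$. Hence $\sum_jc_jy_j=0$ as well.

Let each observation consist of $d$ independent gamma variables with known shapes $a_j=1/|y_j|$ and unknown rates $\beta_j$. Put $\alpha_j=1$ if $y_j>0$ and $\alpha_j=0$ otherwise. Use the prior $\prod_j\beta_j^{\alpha_j-1}d\beta_j$ and the parametrisation

$$\theta_1=\sum_{j=1}^dc_j\log\beta_j,\qquad \theta_j=\beta_j^{1-2\alpha_j}\quad(2\le j\le d).$$

In the posterior, the $\beta_j$ are independent gamma variables with shapes $na_j+\alpha_j$ and rates $n\bar x_j$. The MLEs are $a_j/\bar x_j$. Therefore the last $d-1$ coordinates of $D_n$ vanish for large $n$. The first coordinate equals

$$\sum_jc_j\{\psi(na_j+\alpha_j)-\log(na_j)\}\sim\sum_jc_j\Big\{\frac{y_j}{2n}-\sum_{i\ge1}\frac{B_{2i}\,y_j^{2i}}{2i\,n^{2i}}\Big\},$$

where the $B_{2i}$ are the Bernoulli numbers. As in Richardson extrapolation, the early terms cancel. The first surviving term is $-B_{2d}/(2d\,n^{2d})$, which is nonzero.

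**Example 6 (insufficient summaries).** Let $x=(z,\zeta)$, where $z$ is real and $\zeta$ lies in the complex disc $\mathbb D=\{|\zeta|<1/2\}$. Take

$$f(x;\theta)=\nu(\zeta)\exp\Big\{-\tfrac12(z-\theta)^2+\operatorname{Re}\big(\zeta e^{i(z-\theta)}\big)\Big\}, \tag{4.5}$$

with the uniform prior on $(-1,1)$. Here $\nu$ is positive, bounded and normalised so that $f$ integrates to one. We have $-3/2\le\ell''\le-1/2$, and Assumptions 1–4 hold.

The function $\nu$ has no effect on the MLE or on the full posterior. It does affect the conditional mean given an insufficient summary. The proof of Theorem 2 chooses $\nu$ so that the model has a reflection symmetry in its moments up to order $N$, but not at order $N+1$.

## 5 Application

In practice the conditional mean is replaced by an average $\hat\theta_{mn}$ of $m$ simulated draws. The results above limit what additional draws can achieve.

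**Corollary 1.** *Let Assumptions 1–3 hold with $T_n=X_n$ and $r<\infty$. Let $\hat\theta_{mn}$ be the average of $m=m_n\to\infty$ independent posterior draws, and put*

$$\gamma_n=\max\{n^{-r},(mn)^{-1/2}\}.$$

*Then $\hat\theta_{mn}-\hat\theta_n=O_P(\gamma_n)$ under every $\theta_0$. For some $\theta_0$, this difference is not $o_P(\gamma_n)$ along any subsequence.*

Thus $m$ of order $n^{2r-1}$ is necessary and sufficient to reach the rate $n^{-r}$ throughout $\Theta$. For a scalar model outside the two classes in Theorem 1(v), no choice of $m$ gives $o_P(n^{-3})$ throughout $\Theta$. Example 4 reaches $n^{-3}$ with $m=n^5$.

## 6 Conclusions

In regular scalar models for independent and identically distributed data, the rate $n^{-1}$ between the posterior mean and the MLE can be improved to $n^{-3}$. Any further improvement throughout the parameter interval gives agreement to all orders. Under Assumption 4, the same limit applies to summaries that retain the MLE and the second and third derivatives of the log-likelihood, and it fails without the third. For the full sample, a finite limit exists in every dimension.

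We have not determined $\rho(d)$ for $d\ge2$, and we do not know whether it grows faster than linearly. Dependent data and Markov chain draws are not covered.

## Appendix

Write $D_n^*$ for the value of $D_n$ when $T_n=X_n$. Put $\bar l_n=l_n/n$, and let bars on other random quantities denote sample averages. The letters $c$ and $M$ denote positive constants that may change from line to line. All the $P_\theta$ have the same null sets, because $f>0$.

### Two lemmas

**Lemma 1.** *There are $\mathbb R^d$-valued expressions $A_k[F](t)$, $k\ge1$, with the following properties. Each is a polynomial, with rational coefficients depending only on $d$ and $k$, in the entries of $\{\nabla^2F(t)\}^{-1}$, the derivatives of $F$ at $t$ of orders $3$ to $2k+1$, and the derivatives of $p$ at $t$ of orders $1$ to $2k-1$.*

*If $F$ is smooth, $\nabla F(t)=0$, and $\nabla^2F\le-cI_d$ on a closed ball $\mathcal B$ centred at $t$, then for every $L$, as $\lambda\to\infty$,*

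$$\frac{\int_{\mathcal B}(\theta-t)e^{\lambda F}\pi\,d\theta}{\int_{\mathcal B}e^{\lambda F}\pi\,d\theta}=\sum_{k=1}^L\lambda^{-k}A_k[F](t)+O(\lambda^{-L-1}). \tag{A.1}$$

*The constant depends only on $L$, $c$, the radius, and bounds on finitely many derivatives of $F$ and $p$. Also, $A_k[aF]=a^{-k}A_k[F]$ for $a>0$. For $d=1$, $A_1[F]=(F'''-2p'F'')/(2F''^2)$.*

*Under Assumptions 1–3,*

$$D_n^*=\sum_{k=1}^Ln^{-k}A_k[\bar l_n](\hat\theta_n)+O_P(n^{-L-1}). \tag{A.2}$$

*Proof.* This is the classical Laplace expansion (Johnson 1970; Kass, Tierney and Kadane 1990). We recall why it has the stated form.

Put $\theta=t+\lambda^{-1/2}u$. By strong concavity, the region $\|u\|>\log\lambda$ contributes less than any power of $1/\lambda$. On the remaining region, Taylor expansion writes $e^{\lambda F}\pi$ as a Gaussian kernel with precision $-\nabla^2F(t)$, multiplied by a series in $\lambda^{-1/2}$. The $j$th coefficient of this series is a polynomial in $u$ with the parity of $j$. It involves derivatives of $F$ up to order $j+2$ and of $p$ up to order $j$. Gaussian moments are polynomials in the covariance matrix, and the odd ones vanish. Dividing the two integrated series gives (A.1). Replacing $(\lambda,F)$ by $(\lambda/a,aF)$ gives the homogeneity.

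For (A.2), Assumption 1 and the uniform law of large numbers supply the required bounds on a ball of fixed radius about $\hat\theta_n$, with probability tending to one. Assumption 3 controls the rest of $\Theta$. ∎

For the second lemma, fix $\theta_0$ and an integer $L\ge1$. Let $Y(x)$ be the Taylor polynomial of degree $4L$ of $\ell(x,\cdot)-\ell(x,\theta_0)$ at $\theta_0$, regarded as a random vector. Let $Y_0$ be its mean and $\mathcal W$ the range of its covariance matrix.

The polynomial $Y_0$ has a nondegenerate maximum at $\theta_0$. Every nearby polynomial $Q$ therefore has a unique critical point $t(Q)$ near $\theta_0$, depending smoothly on $Q$. Let $\Phi_{kj}$ be the homogeneous term of degree $j$ in the Taylor series at $Y_0$ of $\Phi_k(Q)=A_k[Q](t(Q))$.

**Lemma 2.** *Under Assumptions 1–3, one of the following holds.*

*(a) Every $\Phi_{kj}$ with $k+j/2\le L$ vanishes on $\mathcal W$, and $D_n^*=O_P(n^{-L-1/2})$.*

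*(b) For some $a\in\{1,3/2,\dots,L\}$, $n^aD_n^*$ converges in distribution to an almost surely nonzero limit.*

*Proof.* We have $\hat\theta_n-\theta_0=O_P(n^{-1/2})$. At $\hat\theta_n$, the derivatives of order $j$ of $\bar l_n$ and $\bar Y$ therefore differ by $O_P(n^{-(4L+1-j)/2})$, for $1\le j\le 2L+1$. It follows that $\hat\theta_n-t(\bar Y)=O_P(n^{-2L})$, and that $A_k[\bar l_n](\hat\theta_n)=\Phi_k(\bar Y)+O_P(n^{-L})$ for $k\le L$.

With $Z_n=\sqrt n(\bar Y-Y_0)$, equation (A.2) becomes

$$D_n^*=\sum_{k+j/2\le L}n^{-k-j/2}\,\Phi_{kj}(Z_n)+O_P(n^{-L-1/2}). \tag{A.3}$$

The vector $Z_n$ lies in $\mathcal W$ almost surely and converges to a Gaussian vector $Z$ that is nondegenerate on $\mathcal W$. If all the terms vanish on $\mathcal W$, we have (a).

Otherwise, let $a$ be the least value of $k+j/2$ for which a term does not vanish. Then $n^aD_n^*\to_D\sum_{k+j/2=a}\Phi_{kj}(Z)$. These terms have different degrees, so their sum is a nonzero polynomial on $\mathcal W$. It is therefore almost surely nonzero at $Z$. ∎

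### Proof of Theorem 1

Steps 1–5 treat the full sample. Put $J=\Delta_n/n$, so that $J\to_PI(\theta_0)$.

*Step 1: parts (i) and (ii).* By Lemma 1,

$$D_n^*=\frac{\bar h(\hat\theta_n)}{2nJ^2}+O_P(n^{-2}),$$

which gives (3.1). If $\mathbb Eh=0$, then

$$\sqrt n\,\bar h(\hat\theta_n)=\sqrt n\,\Big\{\bar h(\theta_0)+\frac{\mathbb Eh'}{I}\,\bar l_n'(\theta_0)\Big\}+o_P(1).$$

The central limit theorem gives (3.2).

*Step 2: a differential equation for the score.* Suppose that $\mathbb Eh$ and $\sigma^2$ vanish for every $\theta_0$. For each $\theta$, the variable $h(x,\theta)$ is then almost surely a constant multiple of $\ell'(x,\theta)$. Discard a null set so that this holds at all rational $\theta$. By continuity,

$$h(x,\theta)\,\ell'(\tilde x,\theta)=h(\tilde x,\theta)\,\ell'(x,\theta)$$

for all remaining $x,\tilde x$ and all $\theta$. Since $I(\theta)>0$, at each $\theta$ some remaining $\tilde x$ has $\ell'(\tilde x,\theta)\ne0$. Hence $h=g\ell'$ for a smooth function $g$ of $\theta$ alone. Substituting $\ell'=\pi v$ gives $v''=qv$, with $q=g+p'^2-p''$.

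Let $v_t$ be the solution with $v_t(t)=0$ and $v_t'(t)=1$. Put $F_t(\theta)=-\int_t^\theta\pi v_t$ and $b_k(t)=A_k[F_t](t)$. Each $b_k$ is continuous. Since $\bar l_n'/\pi$ solves the same linear equation, at $t=\hat\theta_n$ we have

$$\bar l_n-\bar l_n(t)=\frac J{\pi(t)}F_t,\qquad A_k[\bar l_n](t)=\Big\{\frac{\pi(t)}J\Big\}^kb_k(t). \tag{A.4}$$

It remains to compute the $b_k$.

*Step 3: part (iii).* Fix $t$. Let $E_\lambda$ denote expectation under the density proportional to $\pi e^{\lambda F_t}$ on a small interval about $t$. For smooth $\varphi$, define

$$\mathcal T\varphi=\frac1\pi\Big(\frac{\varphi-\varphi(t)}{v_t}\Big)'.$$

This is smooth on the interval, because $v_t$ has only a simple zero there. Integration by parts gives $E_\lambda\varphi=\varphi(t)+\lambda^{-1}E_\lambda\mathcal T\varphi$, up to exponentially small boundary terms. Iterating, with $y=\theta-t$, we obtain

$$b_k(t)=(\mathcal T^ky)(t). \tag{A.5}$$

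The differential equation gives $v_t=y+q(t)y^3/6+q'(t)y^4/12+O(y^5)$. Hence

$$\mathcal Ty=-\frac1{\pi(\theta)}\Big\{\frac{q(t)}3y+\frac{q'(t)}4y^2+O(y^3)\Big\}.$$

Therefore $b_1=0$ and

$$b_2=\frac{4p'q-3q'}{12\pi^2}=-\frac14\,\pi^{-2/3}\,(q\pi^{-4/3})'.$$

Together with (A.2) and (A.4), this proves (3.3). It also shows that the limit vanishes identically exactly when $q=C\pi^{4/3}$.

*Step 4: part (iv).* We use a Liouville transformation. Put $w=\pi^{1/3}$ and $ds=w^2d\theta$, so that $\pi\,d\theta=w\,ds$. Dots denote derivatives in $s$. If $U=wv$, then $v'=w\dot U-\dot wU$ and $v''=w^2(w\ddot U-\ddot wU)$. Consequently

$$v''=C\pi^{4/3}v\iff\ddot U=\kappa U,\qquad\text{where }\kappa=C+\ddot w/w. \tag{A.6}$$

When $v=\ell'/\pi$, the function $U$ is the score for $s$.

Fix $t$, and write $z=s-s(t)$ and $w_0=w(t)$. Define

$$U=w_0w\,v_t,\qquad G=w_0w\,(\theta-t).$$

Both functions vanish at $z=0$ and have derivative one there. They satisfy $\ddot U=\kappa U$ and $\ddot G=(\kappa-C)G$. The second equation is (A.6) applied to the linear function $\theta-t$.

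Let $\tilde E$ denote expectation under the density in $z$ proportional to $\exp(-\Lambda\int_0^zU)$, where $\Lambda=\lambda/w_0$. Then

$$E_\lambda(\theta-t)=\frac{\tilde EG}{w_0\,\tilde Ew}. \tag{A.7}$$

As in Step 3, $\tilde EG$ has the expansion $\sum_k\Lambda^{-k}(\mathcal S^kG)(0)$, where $\mathcal S\varphi=\partial_z[\{\varphi-\varphi(0)\}/U]$.

Write $\kappa=\kappa_0+\kappa_1z+O(z^2)$. Then

$$U=z+\frac{\kappa_0}6z^3+\frac{\kappa_1}{12}z^4+O(z^5),\qquad G=z+\frac{\kappa_0-C}6z^3+\frac{\kappa_1}{12}z^4+O(z^5).$$

The Wronskian $\dot GU-G\dot U$ has derivative $-CGU$. For constants $c_1$ and $c_2$ whose values are not needed, it follows that

$$\mathcal SG=-\frac C{U^2}\int_0^zGU=-C\Big\{\frac z3+c_1z^3-\frac{\kappa_1}{36}z^4+O(z^5)\Big\},$$

$$\frac{\mathcal SG}U=-C\Big\{\frac13+c_2z^2-\frac{\kappa_1}{18}z^3+O(z^4)\Big\},$$

$$\mathcal S^2G=-C\Big\{2c_2z-\frac{\kappa_1}6z^2+O(z^3)\Big\}.$$

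Thus $\mathcal SG$ and $\mathcal S^2G$ vanish at zero, while $(\mathcal S^3G)(0)=C\kappa_1/6$. Since $\tilde Ew\to w_0$, equation (A.7) gives $b_3=Cw\dot\kappa/6$. By (A.2) and (A.4),

$$n^3D_n^*\to_P\frac{Cw^{10}\dot\kappa}{6I^3}=\frac{C\dot\kappa}{6w^2I_s^3}, \tag{A.8}$$

where $I_s=I/w^4$ is the information for $s$.

Finally, put $u=1/w$. Then $\partial_s=u^2\partial_\theta$ and $\kappa=C-u^3u''$. Hence $\dot\kappa=-\tfrac12u^4(u^2)'''$, and (A.8) is (3.4).

*Step 5: part (v).* The stated criterion follows from (3.4), since $C$ is constant and $\Theta$ is an interval.

If $C=0$, then $v_t=y$ and $\mathcal Ty=0$. Every $b_k$ vanishes by (A.5).

If $(\pi^{-2/3})'''\equiv0$, then $\kappa$ is constant, so $U$ and $G$ are odd in $z$. On a symmetric interval, $\tilde EG=0$. Every $b_k$ vanishes by (A.7).

In either case, (A.2) completes the argument.

*Step 6: other summaries.* Now let $T_n$ determine $(\hat\theta_n,\Delta_n,l_n'''(\hat\theta_n))$, and let Assumptions 1–4 hold. Let $\mathbb Q_n$ be the marginal law of $X_n$. Put $\hat A=A_1[\bar l_n](\hat\theta_n)$, with $\hat A=0$ if $\Delta_n=0$. This is a function of $T_n$. We first prove that, under $\theta_0$,

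$$D_n=\hat A/n+O_P(n^{-2}). \tag{A.9}$$

The bound $\sup|\varphi|\le M\int_\Theta(|\varphi|+|\varphi'|)$, the Marcinkiewicz–Zygmund inequality and Assumption 4 give

$$\sup_{\vartheta\in\bar\Theta}P_\vartheta\Big(\sup_{\theta\in\bar\Theta}\big|\bar l_n^{(j)}(\theta)-\mathbb E_\vartheta\ell^{(j)}(x,\theta)\big|>\epsilon\Big)=O(n^{-3})$$

for every $j\ge1$ and $\epsilon>0$. The expectations are jointly continuous in $(\vartheta,\theta)$, by Scheffé's lemma and uniform integrability. Hence $I$ is bounded away from zero. The Kullback–Leibler divergence is also bounded away from zero outside any neighbourhood of the diagonal.

Fix a compact interval $\mathcal K\subset\Theta$ with $\theta_0$ in its interior. Outside an event of $\mathbb Q_n$-probability $O(n^{-3})$, the following therefore hold whenever $\hat\theta_n\in\mathcal K$:

- $\bar l_n''\le-c$ within a small fixed distance of $\hat\theta_n$;
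- $\bar l_n\le\bar l_n(\hat\theta_n)-c$ beyond that distance;
- the derivatives required in Lemma 1 are bounded by constants.

By (A.1), for a suitable $M$ the event

$$H_n=\{\hat\theta_n\in\mathcal K,\ |D_n^*-\hat A/n|>Mn^{-2}\}$$

has $\mathbb Q_n(H_n)=O(n^{-3})$. Now $D_n=\mathbb E[D_n^*|T_n]$, and $|D_n^*|$ is at most the length $|\Theta|$. So, on $\{\hat\theta_n\in\mathcal K\}$,

$$|D_n-\hat A/n|\le Mn^{-2}+(|\Theta|+|\hat A|)\,\mathbb Q_n(H_n|T_n).$$

By Markov's inequality, $\mathbb Q_n(H_n|T_n)\le n^{-2}$ outside an event of $\mathbb Q_n$-probability $O(n^{-1})$. Under $\theta_0$,

$$\frac{dP^n_{\theta_0}}{d\mathbb Q_n}\le\frac{e^{l_n(\hat\theta_n)}}{\int e^{l_n}\pi}=O_P(n^{1/2}),$$

so that event has $P_{\theta_0}$-probability tending to zero. Since $\hat A=O_P(1)$, this proves (A.9), and hence (i) and (ii).

In cases (iii)–(v), equation (A.4) shows that $(\hat\theta_n,\Delta_n)$ determines the whole posterior whenever $\hat\theta_n\in\Theta$. On that event $D_n=D_n^*$ almost surely, so Steps 3–5 apply.

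Examples 1–4 show that all five orders occur. ∎

### Proof of Theorem 2

We use the model (4.5). Put $\xi=\zeta e^{iz}=\xi_1+i\xi_2$. Then

$$\ell'=z-\theta+\operatorname{Im}(\xi e^{-i\theta}),\qquad \ell''=-1-\operatorname{Re}(\xi e^{-i\theta}).$$

Let $S=z+\xi_2$ be the score at zero, and in this proof let $Y=(S,\xi_1,\xi_2)$. Moments are taken under $\theta=0$. The vector $Y$ has a bounded density and moments of all orders.

Let $R=\operatorname{diag}(-1,1,-1)$, and call a multi-index $\alpha$ *odd* if $\alpha_1+\alpha_3$ is odd. When $\nu$ equals the normalising constant $\nu_0$, the vectors $RY$ and $Y$ have the same law. All odd cumulants then vanish.

*Step 1: choice of $\nu$.* For a polynomial $P(\xi_1,\xi_2)$, we have $\mathbb EP=\int_{\mathbb D}\nu\,\varphi_P$, where

$$\varphi_P(\zeta)=\int P(\zeta e^{iz})\exp\{-z^2/2+\operatorname{Re}(\zeta e^{iz})\}\,dz .$$

The linear map $P\mapsto\varphi_P$ is injective. Indeed, suppose that the lowest homogeneous part of $P$ is $|\xi|^j\sum_kc_ke^{ik\arg\xi}$. The lowest part of $\varphi_P$ at zero is then a positive multiple of $|\zeta|^j\sum_kc_ke^{-k^2/2}e^{ik\arg\zeta}$, which is nonzero.

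Hence the functions $\varphi_P$, for monomials $P$ of degree at most $N+1$, have an invertible Gram matrix in $L^2(\mathbb D)$. Some linear combination $\eta$ of them satisfies $\int\eta\varphi_P=1$ for $P=\xi_1^N\xi_2$, and $\int\eta\varphi_P=0$ for the other monomials, including $P=1$. Take $\nu=\nu_0+\delta\eta$, with $\delta>0$ small enough that $\nu>0$.

Integration by parts in $z$, with $\zeta$ fixed, gives $\mathbb E[S\,P(Y)]=\mathbb E[\partial_zP(Y)]$ for every polynomial $P$. Here

$$\partial_zS=1+\xi_1,\qquad\partial_z\xi_1=-\xi_2,\qquad\partial_z\xi_2=\xi_1 .$$

By induction, every moment of degree at most $N+1$ that contains $S$ is a fixed linear combination of moments of $\xi$ of degree at most $N$. Such moments are unchanged by the perturbation. Thus, with $\alpha^*=(0,N,1)$, the odd cumulants of $Y$ satisfy

$$\chi_{\alpha^*}=\delta,\qquad\chi_\alpha=0\quad\text{for all other odd }\alpha\text{ with }|\alpha|\le N+1. \tag{A.10}$$

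Write $\mu=\mathbb E\xi_1$. Then $\mathbb EY=(0,\mu,0)$ and $I=1+\mu$. Because $N\ge2$, the covariance matrix $V$ is invariant under $R$. The same integration by parts gives $\operatorname{Var}S=I$ and $\operatorname{Cov}(S,\xi_2)=\mu$.

*Step 2: reduction to an ancillary statistic.* Let $t$ maximise the likelihood over $\mathbb R$. It equals $\hat\theta_n$ whenever either lies in $(-1,1)$. Put $\omega=\bar\xi e^{-it}=\omega_1+i\omega_2$. The likelihood equation is $\bar z=t-\omega_2$. Up to an additive constant,

$$\bar l_n(t+\tau)=F_\omega(\tau):=-\tfrac12(\tau+\omega_2)^2+\omega_1\cos\tau+\omega_2\sin\tau. \tag{A.11}$$

In particular, $-l_n''(t)=n(1+\omega_1)$.

The statistic $\omega$ is invariant under translation of the $z_i$, so its law is free of $\theta$. By Fisher's (1934) conditional formula for location models, the density of $\tau=\theta-t$ given $\omega$ is proportional to $e^{nF_\omega(\tau)}$. Let $e_n(\omega)$ be its mean.

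This conditional density is at most $M\sqrt n\,e^{-n\tau^2/4}$. When $\hat\theta_n$ lies in a fixed compact subset of $(-1,1)$, the restriction $|\theta|<1$ imposed by the prior therefore has an exponentially small effect. Up to such an error,

$$D_n=e_n(\omega),\qquad D_n=\mathbb E[e_n(\omega)|\omega_1],\qquad D_n=\mathbb E\,e_n(\omega) \tag{A.12}$$

for the three summaries in the theorem, respectively.

The function $e_n$ is odd in $\omega_2$. By Lemma 1, uniformly on $\mathbb D$,

$$e_n(\omega)=\sum_{k=1}^{N+1}n^{-k}a_k(\omega)+O(n^{-N-2}),\qquad a_1(\omega)=-\frac{\omega_2}{2(1+\omega_1)^2}. \tag{A.13}$$

Each $a_k$ is smooth on the closed disc and odd in $\omega_2$.

The change of variables between $(t,\omega_1,\omega_2)$ and $\bar Y$ is

$$\bar\xi=\omega e^{it},\qquad\bar S=t-\omega_2+\operatorname{Im}(\omega e^{it}). \tag{A.14}$$

It is a diffeomorphism of $\mathbb R\times\mathbb D$, has Jacobian $1+\omega_1$, and commutes with $R$. All derivatives of its inverse are bounded, by implicit differentiation and $1+\omega_1\ge1/2$.

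Put $u=(u_0,u_1,u_2)=\sqrt n\,(t,\omega_1-\mu,\omega_2)$. To first order, $\sqrt n(\bar Y-\mathbb EY)=(Iu_0,\,u_1,\,u_2+\mu u_0)$. By the covariances found in Step 1, the coordinates of $u$ converge to independent nondegenerate centred normal variables. Denote their densities by $\phi_0,\phi_1,\phi_2$.

For the full sample, (A.12) and (A.13) now show that $n^{3/2}D_n$ has the same nondegenerate normal limit as $-u_2/(2I^2)$.

*Step 3: the summary $\hat\theta_n$.* Let $g$ be a smooth function with bounded derivatives and $g\circ R=-g$. Expand $g(\bar Y)$ about $\mathbb EY$ through degree $2N+1$. The expected remainder is $O(n^{-N-1})$, and only derivatives with odd multi-indices are nonzero at $\mathbb EY$.

A central moment of $\bar Y$ is a sum of products of cumulants of order at least two, and a cumulant of order $j$ carries the factor $n^{-(j-1)}$. For an odd multi-index, each product contains an odd cumulant. By (A.10), the only product that is not $O(n^{-N-1})$ is the single cumulant $\chi_{\alpha^*}$. Hence

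$$\mathbb Eg(\bar Y)=\frac{\delta}{N!\,n^N}\,\partial^{\alpha^*}g(\mathbb EY)+O(n^{-N-1}).$$

Apply this to each $a_k(\omega)$, viewed as a function of $\bar Y$. The derivative $\partial^{\alpha^*}$ is taken within the plane $\bar S=0$, where $t=0$ and $\omega=\bar\xi$. Equations (A.12) and (A.13) give

$$n^{N+1}D_n\to_P\frac{(-1)^{N+1}(N+1)\,\delta}{2I^{N+2}}\ne0 .$$

*Step 4: the summary $(\hat\theta_n,\Delta_n)$.* Let $p_n$ be the density of $\sqrt n(\bar Y-\mathbb EY)$, and let $\phi_V$ be the $N(0,V)$ density.

We use the local Edgeworth theorem (Bhattacharya and Ranga Rao 1976, Theorem 19.2). For summands with a bounded density and all moments, it states that for each integer $j\ge3$, the density $p_n$ differs from its Edgeworth expansion through order $n^{-(j-2)/2}$ by $o(n^{-(j-2)/2})(1+\|y\|)^{-j}$, uniformly in $y$.

The Edgeworth term of order $n^{-k/2}$ involves cumulants of order at most $k+2$. Those of order $k+2$ enter only through $\sum_{|\alpha|=k+2}\chi_\alpha(-\partial)^\alpha\phi_V/\alpha!$. By (A.10), the terms with $k<N-1$ are invariant under $R$. Therefore, uniformly in $y$,

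$$p_n(y)\to\phi_V(y),\qquad n^{(N-1)/2}\{p_n(y)-p_n(Ry)\}\to\frac{2\delta}{N!}(-\partial)^{\alpha^*}\phi_V(y).$$

Taking $j$ large also bounds both left sides by $M(1+\|y\|)^{-5}$.

Let $q_n$ be the density of $u$. The properties of (A.14) transfer these statements to $q_n$. Locally uniformly in $u$,

$$q_n(u)\to\phi_0(u_0)\phi_1(u_1)\phi_2(u_2),$$

$$n^{(N-1)/2}\{q_n(u)-q_n(Ru)\}\to\frac{2(-1)^{N+1}\delta}{N!}\,\phi_0(u_0)\,\phi_1^{(N)}(u_1)\,\phi_2'(u_2).$$

Both left sides are bounded by $M(1+\|u\|)^{-5}$, because the inverse of (A.14) is Lipschitz.

Since $e_n$ is odd in $\omega_2$,

$$\mathbb E[e_n(\omega)|u_1]=\frac{\iint e_n(\omega)\{q_n(u)-q_n(Ru)\}\,du_0\,du_2}{2\iint q_n(u)\,du_0\,du_2}.$$

By (A.13), $n^{3/2}e_n$ converges to $-u_2/(2I^2)$ and is bounded in absolute value by $M(1+|u_2|)$. Dominated convergence and $\int u_2\phi_2'(u_2)\,du_2=-1$ give

$$n^{1+N/2}\,\mathbb E[e_n(\omega)|u_1]\to\frac{(-1)^{N+1}\delta}{2I^2N!}\cdot\frac{\phi_1^{(N)}(u_1)}{\phi_1(u_1)},$$

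locally uniformly in $u_1$. The right side is a nonzero polynomial, and $u_1$ is asymptotically normal. By (A.12), $n^{1+N/2}D_n$ has an almost surely nonzero limit in distribution. ∎

### Proof of Theorem 3

Theorem 1 gives $\rho(1)=3$, and Example 5 gives $\rho(d)\ge2d$ for $d\ge3$. It remains to prove finiteness.

We use the following form of the Ritt–Raudenbush theorem (Ritt 1950, Chapter IX; Kolchin 1973, Chapter III). Consider any sequence of polynomials, with rational coefficients, in finitely many unknown functions of $d$ variables and their partial derivatives. Then there is an index $K$ such that every member of the sequence has a power in the ideal generated by the first $K$ members and their derivatives. In particular, smooth functions that annihilate the first $K$ members on an open set annihilate all of them there.

*Step 1: a universal sequence of differential polynomials.* Multiply $A_k[F]$ by a sufficiently high power of $\det\nabla^2F$. This gives a polynomial $P_k[F]$ in the derivatives of $F$ and $p$. By Lemma 1, it is homogeneous in $F$, of some degree $N_k$.

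Introduce further unknown functions $g_1,\dots,g_d$, and let $\Gamma$ be the matrix with columns $\nabla g_i$. For each $t$, define the function

$$F^t(\theta)=\det\Gamma(t)\,F(\theta)-\sum_{i=1}^d\{\operatorname{adj}\Gamma(t)\,\nabla F(t)\}_i\,g_i(\theta).$$

It satisfies $\nabla F^t(t)=0$. Put $R_k(t)=P_k[F^t](t)$. The coordinates of $R_k$ are differential polynomials over $\mathbb Q$ in the $d+2$ unknown functions $F,g_1,\dots,g_d,p$.

By the basis theorem, there is a $K$ such that the vanishing of $R_1,\dots,R_K$ on an open set implies the vanishing of every $R_k$. Choose an integer $L\ge\max_{k\le K}(k+N_k/2)$. Both $K$ and $L$ depend only on $d$. We show that $r>L$ implies $r=\infty$.

*Step 2: consequences of $r>L$ at one point.* Alternative (a) of Lemma 2 holds at every $\theta_0$. Fix $k\le K$, and take $z\in\mathcal W$ with $\nabla z(\theta_0)=0$. For small $\epsilon$ we have $t(Y_0+\epsilon z)=\theta_0$. Since $\Phi_{kj}(z)=0$ for $j\le N_k$,

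$$P_k[Y_0+\epsilon z](\theta_0)=O(\epsilon^{N_k+1}).$$

The left side is a polynomial in $\epsilon$ of degree at most $N_k$, so it vanishes identically. By homogeneity and continuity,

$$P_k[Q](\theta_0)=0\quad\text{whenever }Q\in\mathbb RY_0+\mathcal W,\ \nabla Q(\theta_0)=0,\ k\le K. \tag{A.15}$$

*Step 3: passage to all orders.* Take a countable dense subset of $\Theta$. Discard a null set of observations so that, at every point of this subset, $Y(x)$ lies in the corresponding space $Y_0+\mathcal W$. Let $\mathcal V$ be the linear span of the remaining functions $\ell(x,\cdot)$.

If $F,g_1,\dots,g_d\in\mathcal V$, then $F^t\in\mathcal V$ and $\nabla F^t(t)=0$. By (A.15), $R_1,\dots,R_K$ vanish on the dense subset. They vanish on $\Theta$ by continuity. Step 1 then shows that every $R_k$ vanishes on $\Theta$.

Now take $F=\bar l_n$, which belongs to $\mathcal V$ almost surely, and $t=\hat\theta_n$. Because $I(t)$ is positive definite, we can choose $g_1,\dots,g_d\in\mathcal V$ with $\det\Gamma(t)\ne0$. Since $\nabla F(t)=0$, we have $F^t=\det\Gamma(t)\,F$. Hence $P_k[\bar l_n](\hat\theta_n)=0$ for every $k$.

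Whenever the Hessian is nonsingular, all the coefficients in (A.2) therefore vanish. Thus $r=\infty$, and $\rho(d)\le L$. ∎

### Proof of Corollary 1

By Lemma 2, $D_n=O_P(n^{-r})$ under every $\theta_0$. At some $\theta_0$, $n^rD_n$ converges in distribution to an almost surely nonzero vector $W$.

The rescaling in Lemma 1, together with Assumption 3, shows that the posterior covariance is $n^{-1}\{I^{-1}+o_P(1)\}$. It also shows that the third absolute central moment is $O_P(n^{-3/2})$. Lyapunov's theorem, applied conditionally on the data, gives

$$\sqrt{mn}\,\big(\hat\theta_{mn}-\mathbb E[\theta|X_n]\big)\to_D Z\sim N(0,I^{-1}).$$

This proves the upper bound. Because the conditional limit does not depend on the data, the convergence is joint with that of $n^rD_n$, and $Z$ is independent of $W$.

Every subsequence has a further subsequence along which $n^{-r}/\gamma_n\to a$ and $(mn)^{-1/2}/\gamma_n\to b$, with $\max\{a,b\}=1$. Along it,

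$$(\hat\theta_{mn}-\hat\theta_n)/\gamma_n\to_D aW+bZ,$$

which is almost surely nonzero. ∎
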